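# The Limits of Distillation for Denoising Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A denoising Markov model draws a sample by calling a trained network, the teacher, many times. Distillation tries to replace this loop by one pass through a new network. Known lower bounds count oracle calls and do not apply to it. We prove lower bounds against every generator, however it is trained, for prompted models with negligible denoising error. They cover every nontrivial forward process that noises the $d$ coordinates independently and identically and loses information continuously. Under the non-uniform strong exponential time hypothesis, a generator may have to be $\widetilde\Omega(\sqrt d)$ times larger than its teacher, which is optimal for Gaussian diffusion. For teachers of size polynomial in $d$ we obtain the factor $d^{1/3-\delta}$ in general and the nearly optimal factor $d^{1-\delta}$ for masked diffusion. We also show that every efficiently samplable distribution can be read off, through parities, from a model whose teacher has sublogarithmic depth. As a consequence, shallow teachers can always be distilled into shallow generators if and only if $\mathsf P\subseteq\mathsf{NC}$ non-uniformly.

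## 1 Introduction

Diffusion models generate data by reversing a noising process (Ho et al., 2020; Song et al., 2021). Benton et al. (2024) and Ren, Rotskoff, and Ying (2025) placed their continuous, discrete, and Lévy-driven variants in the single framework of *denoising Markov models*. The error bound of Ren et al. contains a numerical term that is reduced by taking more steps, and they ask how the choice of forward process affects efficiency.

When the trained network is treated as an oracle, the number of steps is now well understood. Gaussian diffusion needs $\widetilde\Omega(\sqrt d)$ score queries (Xun and Price, 2026), and $\widetilde O(\sqrt d)$ suffice when the scores are accurate (Chen et al., 2026; Wang and Zhang, 2026). Masked diffusion needs $\widetilde\Omega(d)$ queries (Chen, Cong, and Li, 2025; Chen and Wang, 2026). Polynomial lower bounds on parallel rounds are also known (Anari et al., 2024; Kou and Wang, 2026).

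Much of the practical effort lies outside this oracle model. Progressive distillation, consistency models, and distribution matching train a *new* network that samples in one or a few passes (Salimans and Ho, 2022; Song et al., 2023; Yin et al., 2024). Training may use the teacher's weights, the data, and a large amount of offline computation. Whatever an oracle lower bound hides from the sampler can be built into the new network. This leaves a basic question open: *if a distribution has a cheap and accurate denoiser, must it have a comparably cheap generator?*

### 1.1 Contributions

We answer this question negatively for conditional generation, under standard complexity assumptions.

- **Size.** In the worst case, distillation saves only polylogarithmic factors over the best oracle sampler. The ratio of generator size to teacher size is $\widetilde\Theta(\sqrt d)$ for Gaussian diffusion with arbitrarily large teachers. With teachers of polynomial size, it is at least $d^{1/3-\delta}$ for every process in our class and $d^{1-\delta}$ for masking (Theorem 3.3).
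- **Universality.** Any randomized circuit of depth $D$ can be embedded in a model whose teacher has depth logarithmic in $D$ and in the number of bits of accuracy (Theorem 3.5). After this encoding, every process in our class can express every efficient sampler.
- **Depth.** Distillation into polylogarithmic depth is always possible exactly when $\mathsf P\subseteq\mathsf{NC}$. Constant-depth teachers cannot always be distilled into constant depth unless $\mathsf{TC}^0=\mathsf{NC}$ (Corollary 3.6).

To our knowledge, these are the first lower bounds on distillation that allow an arbitrary architecture and unlimited training.

### 1.2 Outline

Section 2 defines teachers and generators. Section 3 states two embedding theorems and derives the main results from them. Section 4 treats specific processes and gives matching upper bounds. Section 5 discusses what remains open, and Appendix A proves the embedding theorems.

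## 2 Preliminaries

In this section, we fix the class of forward processes and the model of computation. Logarithms and entropies are in base two.

### 2.1 Problem Setting and Notations

Let $(x_t)_{t\ge0}$ be a possibly time-inhomogeneous Markov process on a standard Borel space $E$. We identify two distinct states of $E$ with the bits $0$ and $1$. For the process started from a uniform bit $B$, put
$$\theta_t(y)=\mathbb P(B=1\mid x_t=y),\qquad h(t)=H(B\mid x_t).$$
Then $h(0)=0$, and $h$ is nondecreasing by data processing.

**Assumption 2.1 (Continuous Loss of Information).** *The function $h$ is continuous, and $\gamma:=h(T)>0$ for some $T$.*

This assumption is in force throughout. The constants $c,C>0$ may change between occurrences. They depend only on $\gamma$ and, where it appears, on an exponent $\alpha$. The dimension $d$ is larger than such a constant.

The forward process on $E^d$ runs independent copies of $(x_t)$ from the coordinates of a sample $X\sim\pi$, where $\pi$ is a law on $\{0,1\}^d$. Let $Y$ be its state at time $t$. Write $\theta_j(1)=\theta_t(Y_j)$ and $\theta_j(0)=1-\theta_t(Y_j)$. The *denoiser* is
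$$m_i:=\mathbb P(X_i=1\mid Y)=\frac{\sum_x\pi(x)\,x_i\prod_j\theta_j(x_j)}{\sum_x\pi(x)\prod_j\theta_j(x_j)}.\tag{2.1}$$
The backward drift and jump rates are explicit affine functions of $m$ (see Section 4).

### 2.2 Teachers and Generators

A *network* is a circuit of AND, OR, NOT, and majority gates with unbounded fan-in. Its *size* $|F|$ counts wires and inputs, and agrees with ordinary Boolean circuit size up to constants. Finite-precision neural networks are such circuits. Conversely, a majority gate is a difference of two ReLU units. Iterated addition, iterated multiplication, and division of integers have networks of polynomial size and constant depth (Hesse et al., 2002).

**Definition 2.2 (Model).** A *model* in dimension $d$ consists of:

- laws $\pi_w$ on $\{0,1\}^d$, indexed by binary *prompts* $w$ of a fixed length;
- a partition of $[0,\infty)$ into at most $d$ intervals;
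- a network, called the *teacher*.

The teacher receives $w$, the index of the interval containing $t$, and the numbers $\theta_t(Y_i)$ rounded to $d^2$ bits. It returns $\widehat m\in[0,1]^d$ with the same precision. Its *error* is
$$\sup_{w}\ \sup_{t\ge0}\ \mathbb E\|\widehat m-m\|_1,$$
where both $m$ and the expectation refer to $\pi_w$.

The scalar map $\theta_t$ depends only on the forward process. For Gaussian noise it is a sigmoid.

**Definition 2.3 (Generator).** A *generator* for a model is a network that maps $w$ and uniform random bits to $\{0,1\}^d$, with output law within total variation distance $0.9$ of $\pi_w$ for every $w$.

In this paper, "generator" always means such a network. We place no restriction on how it is found. A few-step sampler, once unrolled, is a generator whose size is its total work.

### 2.3 Complexity Assumptions

The classes $\mathsf{TC}^0$ and $\mathsf{NC}$ are taken in their non-uniform versions. They consist of the languages with polynomial-size networks of constant and polylogarithmic depth, respectively. Our size bounds use the following hypothesis.

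**Assumption 2.4 (Exhaustive Search).** *For every $\delta>0$ there are networks $\Phi_n(w,a)\in\{0,1\}$ of size $\mathrm{poly}(n)$, with $a\in\{0,1\}^n$, such that for infinitely many $n$ the function $w\mapsto\max_a\Phi_n(w,a)$ has no network of size $2^{(1-\delta)n}$.*

This follows from the non-uniform version of the strong exponential time hypothesis of Impagliazzo and Paturi (2001): let $w$ encode a $k$-CNF formula and let $\Phi_n$ evaluate it.

## 3 Limits of Distillation

In this section, we show that a teacher containing one copy of a network $F$ can force a generator to do the work of many copies.

### 3.1 Embedding Computations

The first construction makes the backward process run a program.

**Theorem 3.1 (Sequential Embedding).** *Let $\alpha>0$, $b\ge\log d$, and $d\ge CnK^{3+\alpha}b^2$. Given a network $F$, let $z_1$ be uniform on $\{0,1\}^n$ and let $z_k=F(w,k,z_{k-1})\in\{0,1\}^n$ for $2\le k\le K$. There is a model in dimension $d$, with error at most $2^{-b}$, that has the following properties.*

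1. *A fixed list of parities of $X\sim\pi_w$ has exactly the law of $(z_1,\dots,z_K)$. The model has a generator of size $K|F|+d^C$.*
2. *For every $q\ge2$, the teacher can be built from one copy of $F$ and further gates of total size $(2^qd)^C$. These gates add $C(1+\log(Kb)/\log q)$ to the depth.*

Each state $z_k$ is encoded so that it passes from hidden to readable within its own interval of noise levels. During that interval the teacher reads $z_{k-1}$ and applies $F$ once. It never needs the later states, because they have almost no effect on the denoiser.

The second construction makes the backward process carry out a search.

**Theorem 3.2 (Search Embedding).** *Let $\log d\le b\le d$, and let $F(w,k)\in\{0,1\}$ be a network with $k\in[K]$. Let $k^*(w)$ be the largest $k$ with $F(w,k)=1$, or $0$ if there is none. In each case below there is a model in dimension $d$ with error at most $2^{-b}$ and teacher size at most $|F|+\Lambda$. Moreover, a readout network of size at most $\Lambda$ recovers $k^*(w)$ from $X\sim\pi_w$ with probability at least $0.99$.*

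| Case | Forward process | Range of $K$ | Overhead $\Lambda$ |
|---|---|---|---|
| (a) | any | $K\le c\sqrt{d/b}$ | $2^{Cd}$ |
| (b) | any | $K\le c(d/b^3)^{1/(3+\alpha)}$ | $d^C$ |
| (c) | masking | $K\le cd/b$ | $d^C$ |

Here *masking* is the process in which each bit jumps at rate one to an absorbing mask state.

### 3.2 Lower Bounds on Size

**Theorem 3.3 (Size of Generators).** *Suppose Assumption 2.4 holds.*

1. *Whenever $\log d\le b\le cd$, there are models in dimension $d$, with error at most $2^{-b}$ and arbitrarily large teacher size $S$, whose generators all have size at least $c\sqrt{d/b}\;S$.*
2. *Let $\kappa=1$ for masking and $\kappa=1/3$ otherwise. For every $\delta\in(0,1/3)$ there is a constant $A$ such that the following holds for infinitely many $d$. Some model in dimension $d$ has error at most $2^{-d^{\delta/4}}$, prompts of at most $(\log d)^A$ bits, and teacher size $S\le d^A$, while all its generators have size at least $d^{\kappa-\delta}S$.*

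We cannot simply assume that $K$ evaluations of a function cost $K$ times as much as one, since this fails for some functions (Uhlig, 1974). We instead distill repeatedly, placing each generator inside the next teacher. Self-reductions amplify small savings in a similar way in Paturi and Pudlák (2010) and Allender and Koucký (2010).

**Proof.** *Repeated distillation.* Fix a case of Theorem 3.2 with $K$ a power of two, and a network $\Phi(w,a)$ with $a\in[K]^J$. Put $\Lambda'=C(\Lambda+|\Phi|)$. Suppose that each model constructed below has a generator at most $\rho$ times as large as its teacher.

We build random networks $R_0,\dots,R_J$. The network $R_j$ receives $w$ and a prefix $u\in[K]^{J-j}$, and returns a suffix in $[K]^j$. It will have the following property: for each $(w,u)$ that admits a suffix satisfying $\Phi$, it returns such a suffix with probability at least $12^{-j}$. The network $R_0$ returns the empty suffix.

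Condition on $R_j$, which is then a deterministic network, and define
$$F((w,u),k)=\Phi\bigl(w,(u,k,R_j(w,(u,k)))\bigr).$$
Apply Theorem 3.2 with prompt $(w,u)$. Take a generator for the resulting model, follow it by the readout, and hardwire uniformly chosen random bits. For each $(w,u)$, the output $k$ equals $k^*(w,u)$ with probability at least $0.99-0.9>1/12$. Replace $k$ by $1$ if it is not in $[K]$, and let $R_{j+1}$ return $(k,R_j(w,(u,k)))$.

Suppose $(w,u)$ admits a satisfying suffix. By induction, $k^*(w,u)\ge1$ with probability at least $12^{-j}$. On that event, the output of $R_{j+1}$ satisfies $\Phi$ whenever $k=k^*$. This proves the property for $j+1$.

The size bounds $S_j$ of these networks satisfy $S_{j+1}\le\rho(S_j+\Lambda')+\Lambda'+S_j$. Hence every $R_j$ and every teacher has size at most $C(\rho+2)^J\Lambda'$.

Now take the OR of $\Phi(w,R_J(w))$ over $(|w|+1)12^J$ independent copies of $R_J$, where $|w|$ is the length of $w$. It never accepts an unsatisfiable $w$. It rejects a given satisfiable $w$ with probability at most $e^{-|w|-1}$. By a union bound, some choice of the copies computes $\max_a\Phi(w,a)$ for all $w$. Its size is at most
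$$C|\Phi|\,\Lambda'\,\bigl(12(\rho+2)\bigr)^J.\tag{3.1}$$

*Part 1.* Fix $d$ and $b$, and let $K$ be the largest power of two allowed in case (a). Since $b\le cd$, we may assume $K\ge96$. Set $\rho=K/48$, so that $12(\rho+2)\le K/2$.

Suppose that all models with error at most $2^{-b}$ and teacher size $S\ge S_*$ have generators of size at most $\rho S$. Pad each teacher to size at least $S_*$, which adds a constant to $\Lambda$. Take $\Phi_n$ from Assumption 2.4 with $\delta=1/(2\log K)$. Let $J=\lceil n/\log K\rceil$, adding dummy variables as needed. Since $d$, $K$, and $\Lambda$ do not depend on $n$, the size (3.1) is at most $\mathrm{poly}(n)\,2^{(1-1/\log K)n}$. This contradicts the assumption.

*Part 2.* Set $b=d^{\delta/4}$ and $\rho=d^{\kappa-\delta}$. Use case (c) for masking, and otherwise case (b) with $\alpha$ small in terms of $\delta$. For large $d$, every $K\le d^{\kappa-\delta/2}$ is allowed, and $\Lambda\le d^{C_0}$ for a constant $C_0$.

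Fix $J=\lceil36C_0/\delta\rceil$, and take $\Phi_n$ from Assumption 2.4 with $\delta/7$ in place of $\delta$. Given $n$, put
$$K=2^{\lceil n/J\rceil},\qquad d=\bigl\lceil K^{1/(\kappa-\delta/2)}\bigr\rceil .$$
For large $n$ we have $K\le d\le K^6$, $\Lambda\le K^{J\delta/6}$, and $12(\rho+2)\le K^{1-\delta/3}$. All teachers in the construction then have size at most $d^{J+1}$, and all prompts have length $\mathrm{poly}(n)=\mathrm{polylog}(d)$. Choose $A$ to cover both bounds.

If the conclusion failed for this $A$, the required generators would exist for all large $n$. The size (3.1) would then be at most $\mathrm{poly}(n)\,2^{(1-\delta/6)n}$, a contradiction. ∎

**Remark 3.4 (Comparison with Oracle Lower Bounds).** Cases (a) and (c) of Theorem 3.2 use a code of unknown rate, which is informative only near its decoding threshold. This idea comes from Xun and Price (2026), Chen, Cong, and Li (2025), and Chen and Wang (2026). Theorem 3.1 uses blocks with staggered thresholds, as in Karp et al. (1988), Anari et al. (2024), and Kou and Wang (2026).

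Those works hide the code from the sampler. Here everything is public, and each $\pi_w$ in cases (a) and (c) can, on its own, be sampled by a network of size $O(d^2)$. The cost arises because the teacher evaluates $F$ once, while a sample reflects $K$ evaluations.

### 3.3 Universality and Depth

**Theorem 3.5 (Universality).** *Let $N$ be a network of size $S\ge4$ and depth $D\ge1$ whose inputs are a prompt $w$ and uniform random bits. For every $b\ge\log S$ there is a model with error at most $2^{-b}$ such that:*

1. *a fixed list of parities of $X\sim\pi_w$ has exactly the law of the output of $N$ on $w$;*
2. *the dimension, the teacher, and some generator have size $\mathrm{poly}(S,b)$;*
3. *the teacher has depth $O\bigl(1+\log(Db)/\log\log S\bigr)$.*

**Proof.** Let a state hold the random bits of $N$ and one value for each gate. Let $F$ keep the random bits and update all gates simultaneously from the current values and $w$. Then $F$ has size $O(S)$ and constant depth. Whatever the initial gate values, all of them are correct after $D$ updates. Apply Theorem 3.1 with $K=D+1$, $\alpha=1$, $q=\lceil\log S\rceil$, and with $b$ replaced by a constant multiple large enough to exceed $\log d$. ∎

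Call a sequence of models indexed by $n$ *efficient* if its error is $n^{-\omega(1)}$ and its dimensions, its teachers, and some generators have size $\mathrm{poly}(n)$.

**Corollary 3.6 (Depth of Generators).**

1. *Every efficient sequence with teachers of depth $O(\log n)$ has generators of polynomial size and polylogarithmic depth if and only if $\mathsf P\subseteq\mathsf{NC}$.*
2. *If every efficient sequence with constant-depth teachers has generators of polynomial size and constant depth, then $\mathsf{TC}^0=\mathsf{NC}$.*

**Proof.** Let $N$ be a deterministic network of size between $n$ and $\mathrm{poly}(n)$ that decides a language on inputs $w$ of length $n$. Declare all its gates to be outputs, and apply Theorem 3.5 with $b=\log^2|N|$. The teacher has depth $O(\log n/\log\log n)$. If $N$ has polylogarithmic depth, the teacher has constant depth.

A generator followed by the parities returns the correct table of gate values with probability at least $0.1$. Parities and the gate-by-gate check of a table take constant depth, and only the correct table passes the check. Run $10(n+1)$ copies in parallel. By a union bound, some choice of their random bits works for every $w$. This decides the language in the depth of the generator plus a constant, which proves part 2 and one direction of part 1.

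Conversely, if $\mathsf P\subseteq\mathsf{NC}$, then circuit evaluation is in $\mathsf{NC}$. Every generator of polynomial size can then be replaced by an equivalent one of polynomial size and polylogarithmic depth. ∎

**Remark 3.7 (Connections to Expressivity Results).** Liu (2025) and Liu et al. (2025) argue that diffusion with an accurate constant-depth score network stays within $\mathsf{TC}^0$. They use convergence bounds in which the ambient or intrinsic dimension is treated as a constant. By Corollary 3.6, this conclusion does not extend to growing dimension and negligible score error unless $\mathsf{TC}^0=\mathsf{NC}$.

Theorem 3.5 is a counterpart of the chain-of-thought theorems for autoregressive models (Merrill and Sabharwal, 2024; Li et al., 2024). There the architecture imposes the order of computation. Here the noise treats all coordinates alike, so the data must create the order. Finally, Montanari and Vu (2025) give evidence that some easily sampled distributions have intractable denoisers. Theorem 3.5 shows that a latent representation always removes this obstacle.

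## 4 Examples

In this section, we relate the error of Definition 2.2 to the path-space KL loss $\mathfrak L$ of Ren et al. (2025), with the backward process parametrized by the denoiser. We also examine the sharpness of Theorem 3.3. Let $\varepsilon$ denote the error of the teacher and $S$ its size.

### 4.1 Diffusion Process

**Forward Process.** Take Brownian motion started from $\pm1$. Then $\theta_t(y)=1/(1+e^{-2y/t})$, and the score is $s_t=(2m-\mathbf 1-Y)/t$.

**Loss Function.** The estimated score satisfies $\mathbb E\|\widehat s_t-s_t\|^2\le4\varepsilon/t^2$. With early stopping at $t_0$, this gives $\mathfrak L\le2\varepsilon/t_0$.

**Sharpness.** Chen et al. (2026, Theorem 1.1) show the following for $\mathbb E\|X\|^2\le d$ and $t_0=1/d$. With $\widetilde O(\sqrt d)$ score queries one can sample the law at time $t_0$ within total variation distance
$$0.1+\widetilde O(d^{1/4})\,\sup_{t\ge t_0}\bigl(t\,\mathbb E\|\widehat s_t-s_t\|^2\bigr)^{1/2}.$$
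For $\varepsilon\le d^{-2}$ this is $0.1+o(1)$, and taking signs recovers $X$ with probability $1-o(1)$.

The encoded queries, the answers, and the final signs take finitely many values. The rule for choosing the next one given the previous ones does not depend on $w$. It can therefore be implemented, up to negligible error, by lookup tables whose size depends only on $d$. This gives a generator of size $\widetilde O(\sqrt d)\,S+C(d)$.

Fix $\varepsilon=2^{-b}$ with $2\log d\le b\le\mathrm{polylog}(d)$. Under Assumption 2.4, the worst-case ratio of generator size to teacher size, as $S\to\infty$, is thus $\widetilde\Theta(\sqrt d)$.

### 4.2 Jump Process with Finite State Spaces

**Forward Process.** Assumption 2.1 holds for any chain with bounded rates in which the laws started from the two bits eventually overlap. Uniform noising and masking are examples.

**Loss Function.** Each backward rate of coordinate $i$ has the form $r=m_ir_1+(1-m_i)r_0$, where $r_a$ is the backward rate for a single coordinate started from $a$. Suppose the total of these single-coordinate rates is at most $\bar r$ on $[t_0,T]$. Clip $\widehat m_i$ to $[u,1-u]$, and define $\widehat r$ accordingly. Then
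$$\widehat r-r-r\ln(\widehat r/r)\le\frac{(\widehat r-r)^2}{\widehat r}\le\frac{(\widehat m_i-m_i)^2\,|r_1-r_0|}{u}.$$
Summing and taking $u=\sqrt{\varepsilon/d}$ gives $\mathfrak L\le8\bar rT\sqrt{d\varepsilon}$.

**Sharpness.** For masking and each $1\le j\le d$, there is a time at which exactly $j$ coordinates are masked with probability at least $1/(d+1)$. Conditionally on that count, the teacher has error at most $(d+1)\varepsilon$. Unmasking one random coordinate at a time therefore has total variation error at most $d(d+1)\varepsilon$. For negligible $\varepsilon$, this gives a generator of size $dS+\mathrm{poly}(d)$. By Theorem 3.3, distillation cannot always improve on this token-by-token sampler by a factor $d^\delta$.

### 4.3 Lévy-Type Process

Assumption 2.1 holds whenever the process is continuous in probability at time zero, its two laws are continuous in total variation for $t>0$, and they overlap at some time. This covers coordinatewise stable noise, compound Poisson noise with Gaussian jumps, and geometric Brownian motion. All the results of Section 3 that are stated for a general process apply to these examples.

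## 5 Discussion

We have shown that, under standard assumptions, an accurate and inexpensive denoiser does not imply an inexpensive generator, in either size or depth. No choice of forward process within our class avoids this. A general guarantee for distillation must therefore use further structure in the data, or a weaker notion of sample quality.

Several questions remain open.

- The teachers attaining the factor $\sqrt d$ have size at least exponential in $d$. For Gaussian diffusion with teachers of polynomial size we prove the exponent $1/3$, and we do not know whether it can be raised to $1/2$.
- Theorem 3.3 and Corollary 3.6 use prompts, although Theorem 3.5 does not need them. A size lower bound for a single unconditional distribution would require a different argument.
- Our teachers are accurate on average under the forward process, which is what the training loss measures. We do not claim accuracy at every point, and we do not treat noise that couples the coordinates.

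## Appendix A. Proofs of the Embedding Theorems

### A.1 Surrogate Priors

Our teachers evaluate (2.1) for a prior simpler than the true one. For a prior $\pi'$ and a bit $\xi=\xi(X)$, the *rounded Bayes rule* is (2.1) with $\pi'$ in place of $\pi$, with $\xi(x)$ in place of $x_i$, and with inputs and output rounded to $d^2$ bits. If its denominator vanishes, it may take any value in $[0,1]$.

**Lemma A.1.** *Let $\pi'$ be the uniform mixture of priors $\mu_1,\dots,\mu_L$. Suppose that:*

1. *the laws of $(\xi,Y)$ under $\pi$ and $\mu_1$ are within total variation distance $\beta$;*
2. *for each $l\ne1$, the laws of $Y$ under $\mu_1$ and $\mu_l$ are at total variation distance at least $1-\beta$.*

*Then the rounded Bayes rule $\widehat m$ of $\pi'$ satisfies*
$$\mathbb E_\pi\bigl|\widehat m-\mathbb E_\pi[\xi\mid Y]\bigr|\le(L+1)\beta+L2^{-d^2/2}.$$
*The same holds on a subset of the coordinates, and for masking conditioned on the number of masks.*

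**Proof.** For any estimator $\widehat m(Y)\in[0,1]$,
$$\mathbb E\bigl|\widehat m-\mathbb E[\xi\mid Y]\bigr|=\sup_{|f|\le1}\mathbb E\bigl[f(Y)(\widehat m-\xi)\bigr].\tag{A.1}$$
Replacing $\pi$ by $\mu_1$ therefore costs at most $2\beta$.

Let $P_l$ be the density of $Y$ under $\mu_l$. The exact Bayes rules of $\pi'$ and $\mu_1$ differ by at most the posterior weight of the other components. Under $\mu_1$ this weight has mean at most $\sum_{l\ne1}\int\min(P_1,P_l)\le(L-1)\beta$.

Rounding the inputs changes the numerator and the denominator $D$ of (2.1) by at most $d2^{-d^2}$ each. It therefore changes the ratio by at most $2d2^{-d^2}/D$. Under $\pi'$, the density of $Y$ relative to its law under the uniform prior is $2^dD$. Since $\mu_1\le L\pi'$, the mean rounding error under $\mu_1$ is at most $L2^{d+1}d2^{-d^2}+2^{-d^2}\le L2^{-d^2/2}$. The argument is unchanged in the two further settings. ∎

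### A.2 Random Linear Hashing

Let $X$ be uniform on $\mathbb F_2^\ell$, let $Y$ be an observation of it, and put $\sigma=-\log\mathbb P(X\mid Y)$. Suppose that
$$\mathbb P(|\sigma-\eta|>\lambda)\le\beta_0.\tag{A.2}$$

If the bits pass independently through a channel with conditional entropy $H$, then $\sigma$ is a sum of independent nonnegative terms $\sigma_i$ with $\mathbb E2^{\sigma_i}\le2$. Bernstein's inequality gives (A.2) with $\eta=\ell H$ and $\beta_0=2e^{-c\lambda^2/\ell}$, for $\lambda\le\ell$ and an absolute $c$. If exactly $\eta$ bits are masked, then (A.2) holds with $\beta_0=0$.

Independently of $(X,Y)$, draw a uniform invertible matrix $G$ over $\mathbb F_2$ and a uniform vector $s\in\mathbb F_2^\ell$. For $v\ne0$, the vector $Gv$ is uniform among nonzero vectors, so
$$\mathbb P\bigl((Gv)_{\le r}=0\bigr)\le2^{-r}.\tag{A.3}$$
Define the list $\mathcal L(Y)=\{x:\mathbb P(x\mid Y)\ge2^{-\eta-\lambda}\}$. It has at most $2^{\eta+\lambda}$ elements, and it contains $X$ with probability at least $1-\beta_0$. We also need a standard form of the leftover hash lemma.

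**Lemma A.2.** *If $r\le\eta-2\lambda$ and $f:\mathbb F_2^\ell\to[0,1]$, then*
$$\mathbb E_{G,s,Y}\Bigl|\sum_x\mathbb P(x\mid Y)f(x)\bigl(2^r\mathbf 1\{(Gx)_{\le r}=s_{\le r}\}-1\bigr)\Bigr|\le2\beta_0+2^{-\lambda/2}.$$

**Proof.** The variables $2^r\mathbf 1\{(Gx)_{\le r}=s_{\le r}\}$ have mean one and variance at most $2^r$. Their covariances are nonpositive by (A.3). The terms with $\mathbb P(x\mid Y)>2^{-\eta+\lambda}$ contribute at most $2\beta_0$. Given $Y$, the sum of the remaining terms has mean zero and variance at most $2^{r-\eta+\lambda}\le2^{-\lambda}$. ∎

### A.3 Proof of Theorem 3.2, Cases (a) and (c)

**The distributions.** Take $\ell=d$ and $\beta_0=2^{-20b}$. Put $\lambda=\lceil C\sqrt{db}\rceil$ in case (a) and $\lambda=\lceil40b\rceil$ in case (c). Then $2^{-\lambda/2}\le\beta_0$, and the bound on $K$ ensures $4K\lambda\le\gamma d$.

For $0\le j\le K$, let $r_j=4j\lambda$, and let $\pi^j$ be uniform on $\{x:(Gx)_{\le r_j}=s_{\le r_j}\}$. Set $\pi_w=\pi^{k^*(w)}$. The readout returns the largest $j$ whose equations the sample satisfies. For every $(G,s)$, it is correct with probability at least $1-2^{-4\lambda}$.

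**Reference channels.** For $k\in[K]$ put $\eta_k=(4k-2)\lambda$. In case (a), *channel $k$* is the forward process at a time $t_k$ with $d\,h(t_k)=\eta_k$. In case (c), it masks a uniformly random set of $\eta_k$ coordinates. In both cases (A.2) holds with $\eta=\eta_k$. We claim the following for channel $k$, on average over $(G,s)$.

- **(H)** If $j<k$, then for each $i$ the laws of $(X_i,Y)$ under $\pi^j$ and $\pi^0$ are within distance $3\beta_0$.
- **(D)** If $j\ge k$ and $j'<j$, then the laws of $Y$ under $\pi^j$ and $\pi^{j'}$ are at distance at least $1-3\beta_0$.

Claim (H) is Lemma A.2 with $f(x)=x_i$ and $f(x)=1-x_i$.

For (D), consider the test that accepts when $\mathcal L(Y)$ meets the support of $\pi^j$. For any index $l$, drawing $s$ and then $X\sim\pi^l$ is the same as drawing $X$ uniformly, setting $s_{\le r_l}=(GX)_{\le r_l}$, and drawing the rest of $s$ uniformly. Under $\pi^j$ the test therefore accepts with probability at least $1-\beta_0$. Under $\pi^{j'}$, we separate $X$ from the other elements of the list and use (A.3). The test accepts with probability at most
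$$2^{-(r_j-r_{j'})}+2^{\eta_k+\lambda-r_j}\le2\beta_0.$$

There are at most $2d^3$ of these claims. We can therefore fix $(G,s)$ so that all of them hold with $\beta=6d^3\beta_0$ in place of $3\beta_0$. By data processing, (H) persists for noisier channels and (D) persists for less noisy ones.

**The teacher.** In case (a), let $k$ be the number of indices $l$ with $t_l\le t$. This is supplied by the time partition. In case (c), let $k$ be the number of indices $l$ for which at least $\eta_l$ coordinates are masked, and condition on the number of masks.

The teacher evaluates $F(w,k)$, taking this value to be $0$ when $k=0$. It outputs the rounded Bayes rule for the uniform mixture of $\pi^{k+1},\dots,\pi^K$ and one further component. That component is $\pi^k$ if $F(w,k)=1$, and $\pi^0$ otherwise.

By (D) for channel $k+1$, the components give laws of $Y$ at pairwise distance at least $1-\beta$. (For $k=K$ there is only one component.) If $k^*\ge k$, the true prior is one of the components. If $k^*<k$, then $F(w,k)=0$, and (H) compares the true prior with the component $\pi^0$. By Lemma A.1, the error is at most $d\bigl((d+1)\beta+d2^{-d^2/2}\bigr)\le2^{-b}$.

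At most $2(K+1)$ mixtures can occur. In case (a), their Bayes rules are computed by enumerating $\{0,1\}^d$. In case (c), the sums in (2.1) reduce to counting solutions of linear systems, and Gaussian elimination computes them in size $d^C$. ∎

### A.4 Threshold Gadgets

We now encode one bit so that it has a sharp noise threshold and an easily computed posterior. The construction is channel polarization (Arıkan, 2009), used for secrecy as in Mahdavifar and Vardy (2011). Lemma A.3 is a version of the large-kernel estimates of Guruswami et al. (2020) and Wang and Duursma (2021). We include a proof because we need one random kernel to serve two channels at once.

For a channel $W$ with a uniform input bit and posterior $\theta$, let $H(W)$ be the conditional entropy of the input, and put
$$I(W)=1-H(W),\qquad Z(W)=2\,\mathbb E\sqrt{\theta(1-\theta)},\qquad\chi(W)=\mathbb E(1-2\theta)^2 .$$
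The standard bounds on binary entropy give $H\le Z$ and $I\le\chi\le\sqrt2\,I$. The total variation distance between the two output laws equals $\mathbb E|1-2\theta|$ and is at least $1-Z$. If the input can be guessed with error probability $p$, then $Z\le2\sqrt p$. Put $\psi=\min(Z,I)$.

Let $G$ be an invertible $\ell\times\ell$ matrix and let $j\in[\ell]$. Send a uniform $X\in\mathbb F_2^\ell$ through $\ell$ copies of $W$, and put $U=GX$. Define $W^{G,j}$ to be the channel with input $U_j$ and output $(Y,U_{<j})$. The chain rule gives
$$\frac1\ell\sum_jH(W^{G,j})=H(W).\tag{A.4}$$
We use two further bounds, in which $|v|$ denotes Hamming weight:
$$Z(W^{G,j})\le\sum_{v:\,(Gv)_{<j}=0,\ (Gv)_j=1}Z(W)^{|v|},\qquad I(W^{G,j})\le\frac1{\ln2}\sum_{a\ne0,\ a_{>j}=0}\chi(W)^{|G^\top a|}.\tag{A.5}$$

For the first bound, write $Z(W^{G,j})=2\sum_u\int\sqrt{P(u,0,y)P(u,1,y)}$, where $P$ is the joint density of $(U_{<j},U_j,Y)$. Expand both factors as sums over inputs and use subadditivity of the square root. Each pair $x,x'$ contributes $2^{1-\ell}Z(W)^{|x-x'|}$, and each difference $v$ occurs $2^{\ell-1}$ times.

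For the second bound, $I(W^{G,j})\le I(U_{\le j};Y)$. This is at most $1/\ln2$ times the mean $\chi^2$-divergence of the posterior of $U_{\le j}$ from uniform. Parseval's identity evaluates that divergence as the stated sum.

**Lemma A.3.** *Let $0<\tau<1/6$, and let $\ell$ be large in terms of $\tau$. For uniformly random $(G,j)$ and every channel $W$,*
$$\mathbb E\,\psi(W^{G,j})^\tau\le\ell^{-1/2+3\tau}\,\psi(W)^\tau.$$

**Proof.** Suppose first that $\psi=Z\le1/\ell$. By (A.3) and (A.5),
$$\mathbb E_GZ(W^{G,j})\le2^{1-j}\bigl((1+Z)^\ell-1\bigr)\le2^{2-j}\ell Z.$$
Suppose next that $\psi=I\le1/\ell$. Since $G^\top a$ is uniform among nonzero vectors,
$$\mathbb E_GI(W^{G,j})\le\frac{2^{j-\ell}}{\ln2}\bigl((1+\chi)^\ell-1\bigr)\le6\cdot2^{j-\ell}\ell I.$$
In both cases, Jensen's inequality and a geometric sum over $j$ give the bound $C_\tau\ell^{\tau-1}\psi^\tau$, which suffices.

Finally, suppose $\psi>1/\ell$. Take $\lambda=\ell^{1/2+\tau}$ in (A.2), so that $\beta_0=2e^{-c\ell^{2\tau}}$.

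- If $j-1\ge\ell H+2\lambda$, search $\mathcal L(Y)$ for a word consistent with $U_{<j}$. By (A.3), this recovers $X$ except with probability $\beta_0+2^{-\lambda}$. Hence $\mathbb E_GZ(W^{G,j})\le2(\beta_0+2^{-\lambda})^{1/2}$.
- If $j\le\ell H-2\lambda$, then $I\le\mathbb E|1-2\theta|$ and Lemma A.2 with $f=1$ give $\mathbb E_GI(W^{G,j})\le2\beta_0+2^{-\lambda/2}$.

Both bounds are smaller than any power of $1/\ell$, and at most $4\lambda+2$ indices remain. The expectation is therefore at most $5\ell^{-1/2+\tau}\le5\ell^{-1/2+2\tau}\psi^\tau$. ∎

A sequence of transformations $(G,j)$ defines a tree whose leaves carry bits. A node applies its matrix to the bits of its children to obtain $U$, *publishes* $U_{<j}$, and passes $U_j$ to its parent. The transformed channel maps the root bit to the leaf observations and all published values. For uniform leaves, the root bit is uniform and independent of the published values.

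A *gadget* is such a tree with all published values fixed. Let $V_a$ be the uniform law on the leaf assignments that produce these values and have root bit $a$. Each $V_a$ is uniform on an affine subspace, and the root bit is a parity of the leaves.

**Lemma A.4.** *Let $\alpha>0$, $\beta\in(0,1/2)$, and $h(t')-h(t)\ge g>0$. There is a gadget with at most $Cg^{-2-\alpha}\log^2(1/\beta)$ leaves and fan-ins between $2$ and $C$ such that:*

1. *at all times at most $t$, the laws of $Y$ under $V_0$ and $V_1$ are at distance at least $1-\beta$;*
2. *at all times at least $t'$ and for every leaf $i$, the laws of $(X_i,Y)$ under $V_0$ and $V_1$ are within distance $\beta$.*

**Proof.** Apply the same $r$ independent random transformations to the forward channels at times $t$ and $t'$. Mark the quantities of the second channel with a prime. By (A.4) and Lemma A.3,
$$\mathbb E[H'-H]\ge g,\qquad\mathbb E[\psi+\psi']\le2\ell^{-(1/2-3\tau)r}.$$
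We always have $H'-H\le\min(I,Z')$. If $Z>1/8$ then $I\le8\psi$, and if $I'>1/8$ then $Z'\le8\psi'$. So unless some outcome has both $Z\le1/8$ and $I'\le1/8$, we must have $g\le16\ell^{-(1/2-3\tau)r}$. Take the least $r$ for which this inequality fails, and fix such an outcome. For $\tau$ small in terms of $\alpha$, the tree has $\ell^r\le Cg^{-2-\alpha}$ leaves.

Next use the map $(x_1,x_2)\mapsto(x_1+x_2,x_2)$. With $j=1$, it sends $Z$ to at most $2Z$ and $I$ to at most $\chi^2\le2I^2$. With $j=2$, it sends $Z$ to at most $Z^2$ and $I$ to at most $2I$. The two steps in succession multiply the number of leaves by four, and replace $4Z$ and $4I'$ by at most their squares. After $\lceil\log(2\log(1/\beta))\rceil$ repetitions we have $Z+I'\le\beta^2/2$.

Both $Z$ and $I'$ are averages over the published values, so we can fix those values and keep this bound. The two output laws at time $t'$ are then within distance $\sqrt{\chi'}\le\beta$.

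Finally, join two copies of this gadget at a root that adds their bits. At time $t$ we have $Z\le\beta^2$, which gives part 1. For part 2, reveal everything about the copy containing leaf $i$. Its law does not depend on the new root bit. Given this copy, changing the new root bit flips the root of the other copy, which changes the law of that copy's observation by at most $\beta$. The remaining times follow by data processing. ∎

### A.5 Proof of Theorem 3.1

**The distributions.** Put $\beta=2^{-5b}$, so that $2^{-d^2/2}\le\beta$. Choose times $T=t_0>t_1>\dots>t_K=0$ with $h(t_k)=\gamma(1-k/K)$. For each $k$, take the gadget of Lemma A.4 for the pair $(t_k,t_{k-1})$. It has at most $M=CK^{2+\alpha}b^2$ leaves.

To draw from $\pi_w$, first draw $z=(z_1,\dots,z_K)$. Encode each bit $a$ of $z_k$ by an independent sample from $V_a$ for gadget $k$. We call this sample a *block of stage $k$*. Fill the remaining coordinates with independent uniform bits, whose denoiser is $\theta_t(Y_i)$. The root parities recover $z$ exactly, and the sampling procedure is a network of size $K|F|+d^C$. This proves part 1.

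**The teacher.** Call stage $1$ *active* for $t\ge t_1$, and stage $k\ge2$ active for $t_k\le t<t_{k-1}$. On each block, the teacher applies the rounded Bayes rule of $(V_0+V_1)/2$, with one exception.

If the active stage is $k\ge2$, the teacher first estimates each root of stage $k-1$ by comparing its rounded Bayes rule with $1/2$. This gives a string $\widehat z_{k-1}$. It then computes $\widehat z_k=F(w,k,\widehat z_{k-1})$. On each block of stage $k$ it uses the prior $V_a$, where $a$ is the corresponding bit of $\widehat z_k$.

**Accuracy when stage 1 is active.** Replace the roots of all later blocks by independent uniform bits. Condition on $z_1$ and apply Lemma A.4(2) to each later block. This shows that the law of $(X_i,Y)$ changes by at most $d\beta$ for every $i$. The teacher is the rounded Bayes rule of the new prior. By Lemma A.1, its error in each coordinate is at most $2d\beta+\beta$.

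**Accuracy when stage $k\ge2$ is active.** By (A.1), the error of a fixed estimator is convex in the law of $(\xi,Y)$. It therefore suffices to bound the error conditionally on $z$. The blocks are then independent, and each has law $V_a$ for its root $a$. There are three kinds of block.

- *Stages $j>k$.* Here $t\ge t_{j-1}$. Apply Lemma A.4(2) and Lemma A.1 with $L=1$ and $\mu_1=(V_0+V_1)/2$. The error is at most $3\beta$ per coordinate.
- *Stages $j<k$.* Here $t\le t_j$. Apply Lemma A.4(1) and Lemma A.1 with $\mu_1=V_a$ and $\mu_2=V_{1-a}$. The error is at most $5\beta$ for each coordinate and for the root. By Markov's inequality, $\widehat z_{k-1}=z_{k-1}$ except with probability $10n\beta$.
- *Stage $k$.* Outside that exceptional event the teacher uses the true prior. The error is at most $10n\beta+\beta$ per coordinate.

In every case the total error is at most $11d^2\beta\le2^{-b}$.

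**Size and depth.** For a node of a gadget and a bit $a$, consider the sum of $\prod_j\theta_j(x_j)$ over the assignments below that node which match the published values and give the node the value $a$. These sums at the root, together with their versions with one leaf fixed, determine all the required Bayes rules.

Cut the tree into at most $1+\log M/\log q$ horizontal layers, so that each subtree within a layer has at most $Cq$ inputs. Each sum at the top of such a subtree is a sum of at most $2^{Cq}$ products of sums at its inputs. After clearing denominators, all these numbers are integers with $\mathrm{poly}(d)$ bits. Each layer can therefore be evaluated exactly in constant depth and size $(2^qd)^C$.

The final divisions and comparisons, and the selection of the active stage, also take constant depth and polynomial size. The network $F$ is used once. This proves part 2. ∎

### A.6 Proof of Theorem 3.2, Case (b)

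Apply Theorem 3.1 with $K+1$ stages, $q=2$, and $n=\lceil\log(K+1)\rceil\le b$. The state holds the largest successful index found so far. That is, $z_{k+1}=k$ if $F(w,k)=1$, and $z_{k+1}=z_k$ otherwise, where the initial state is read as $0$. Then $z_{K+1}=k^*(w)$, and the root parities recover it exactly. The update uses one copy of $F$, so the overhead is $d^C$. ∎
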